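# A characterization of logarithmic barriers for sequence-form path-following to normal-form perfect equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence-form path-following methods for normal-form perfect equilibria add a weighted sum of logarithms of realization probabilities to each player's payoff. We determine which weights, of either sign, can serve this purpose in finite games with perfect recall, positive chance probabilities and at least two actions at each information set. Among weights that define a barrier, the resulting homotopy has only normal-form perfect limits for all payoffs if and only if every continuation plan has nonnegative total weight. This is also the condition for the barrier to be convex, and when it fails there are payoffs for which the path misses every Nash equilibrium. The barrier is self-concordant if and only if every continuation plan has total weight at least one. Equality throughout singles out weights that may be negative. They give the universal barrier of the realization-plan polytope in closed form, with the least possible parameter. Finally, for any positive starting plan, a backward recursion yields a self-concordant barrier centered at that plan. Its parameter is optimal among weighted sums of logarithms, and within a factor of 24 of optimal among all self-concordant barriers with that center.

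## 1 Introduction

The sequence form [1] describes the randomized strategies of a player with perfect recall by a polytope whose description is linear in the size of the game tree. Normal-form refinements, such as Selten's perfect equilibrium [2], can therefore be computed without writing down the normal form. For two players this was done by von Stengel, van den Elzen and Talman [3]. For $n$ players, Hou, Cao, Dang and Wang [4] gave a sequence-form characterization of normal-form perfection and built differentiable homotopies on it.

Two of those homotopies use logarithmic barriers in the spirit of Harsanyi [5], with different weights. The method LOGB weights the terminal sequences by a given realization plan, and uses a preliminary phase to reach the center of the barrier. The method HLOG weights all sequences by the centroid plan. For Nash equilibria, Hou [6] later removed the preliminary phase by adding a linear term to the first barrier. These weights are nonnegative, which makes convexity evident. However, realization probabilities satisfy linear equations, so negative weights need not destroy convexity. We ask which weights make such a method correct, and which of them are best.

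The closest earlier work lies in two areas. For first-order methods, recursive weights have been designed to make dilated regularizers strongly convex on the sequence form [7, 8]. Dilation multiplies each local term by the probability of reaching it, and so preserves convexity automatically. The barriers studied here are not of that form.

For Newton-type methods, the usual measure of a barrier is its self-concordance parameter $\vartheta$, which gives the factor $\sqrt{\vartheta}$ in iteration bounds for linear optimization [9]. Lee and Yue [10] proved that the universal barrier of Nesterov and Nemirovskii has parameter at most the dimension; see also Bubeck and Eldan [11]. That barrier is defined by a volume. Closed forms are known in special cases, such as homogeneous cones [12], while the computable barrier of Lee and Sidford [13] for general polytopes loses logarithmic factors. We know of no earlier classification of logarithmic weights on the sequence form, or of matching bounds there for barriers with a prescribed center.

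The purpose of this paper is to supply both. Everything depends on one number $\kappa_a$ for each action $a$, namely the least total weight of a plan that begins with $a$.

- For weights that define a barrier, the homotopy is correct for all payoffs exactly when all $\kappa_a\ge0$ (Theorem 2).
- The barrier is self-concordant exactly when all $\kappa_a\ge1$, and its parameter has an exact formula (Theorem 3).
- The choice $\kappa\equiv1$ is optimal among all self-concordant barriers, and it coincides with the universal barrier (Theorems 4 and 5).
- For every prescribed center, the least parameter is determined exactly within the logarithmic family, and up to a factor of 24 among all self-concordant barriers (Theorems 6 and 7).

When the center is free, the gain over unit weights on terminal sequences is at most a factor of two. When it is prescribed, the gain over the LOGB weights can be of the order of the dimension. These parameters concern each player's barrier. We do not bound the length of an equilibrium path.

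Section 2 fixes notation. Section 3 characterizes the weights for which the homotopy is correct, and Section 4 treats self-concordance. Section 5 considers prescribed starting points. Examples appear in Section 6, and Section 7 concludes.

## 2 Preliminaries

Let $\Gamma$ be a finite $n$-player extensive-form game with perfect recall. Throughout, chance moves have positive probabilities, every player has an information set, and every information set has at least two actions. The *game form* is $\Gamma$ without its payoffs. Actions at different information sets are distinct, so we identify a nonempty sequence with its last action. The player index is dropped when only one player is involved.

**Table 1.** Notation for one player

| Symbol | Meaning |
|---|---|
| $A$, $A(I)$ | All actions; the actions at information set $I$ |
| $I(a)$ | Information set at which $a$ is available |
| $b\succeq a$ | $a$ occurs in the sequence ending with $b$ (possibly $a=b$) |
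| $M(a)$, $M(\emptyset)$ | Information sets whose leading sequence is $a$, respectively empty |
| $D$ | Terminal actions, those with $M(a)=\emptyset$ |
| $x_I$ | For $x\in\mathbb R^{A\cup\{\emptyset\}}$, the entry at the sequence leading to $I$ |
| $\Lambda$ | Realization plans: $\gamma\ge0$, $\gamma_\emptyset=1$, $\sum_{a\in A(I)}\gamma_a=\gamma_I$ |
| $\operatorname{int}(\Lambda)$ | Positive realization plans |
| $\beta_a=\gamma_a/\gamma_{I(a)}$ | Behavioral probability of $a$ |
| $d=\sum_I(\lvert A(I)\rvert-1)$ | Dimension of $\Lambda$ |

A *plan at $a$* is a set $P$ obtained from $\{a\}$ by adding, for each action $b$ already included, exactly one action at every $I\in M(b)$. These information sets are *visited* by $P$. Their actions outside $P$ form the set $X(P)$ of *exits*.

A reduced pure strategy $s$ is built in the same way, beginning with one action at every $I\in M(\emptyset)$. We identify $s$ with its indicator vector, and $\Lambda$ is the convex hull of these vectors. For positive $\gamma$, independent choices according to $\beta$ define a totally mixed strategy $\sigma(\gamma)$ with realization plan $\gamma$. Player $i$'s expected payoff is a multi-affine function $g^i$ of the realization plans.

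**Definition 1.** A totally mixed profile of the reduced normal form is *$\varepsilon$-perfect* if each pure strategy that is not a best response has probability at most $\varepsilon$. A limit of such profiles with $\varepsilon\to0$ is a *normal-form perfect equilibrium*.

**Definition 2.** A convex $C^3$ function $F$ on $\operatorname{int}(\Lambda)$ is a *self-concordant barrier with parameter $\vartheta$* if it tends to infinity at the boundary and satisfies
$$|D^3F[h,h,h]|\le2\,(D^2F[h,h])^{3/2},\qquad (DF[h])^2\le\vartheta\,D^2F[h,h]$$
at every point and for every direction $h$ parallel to $\Lambda$. Its minimizer is its *center*.

We use two standard properties of such barriers [9, Theorem 2.1.1 and Proposition 2.3.2]. First, $D^2F(\gamma)[h,h]<1$ implies $\gamma\pm h\in\operatorname{int}(\Lambda)$. Hence
$$D^2F(\gamma)[h,h]\ge(h_a/\gamma_a)^2\qquad(a\in A).\tag{1}$$
Second, for $z\in\Lambda$ and $0\le\pi<1$,
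$$DF(\gamma)[z-\gamma]\le\vartheta,\qquad F(\gamma+\pi(z-\gamma))\le F(\gamma)-\vartheta\ln(1-\pi).\tag{2}$$

## 3 A Characterization of Weights Leading to Perfect Equilibria

This section first rewrites a weighted barrier in behavioral terms and decides when it is convex. It then shows that the same condition decides whether the homotopy is correct.

### 3.1 Relationship between Sequence Weights and Behavioral Weights

For $w\in\mathbb R^A$, put $B_a=\sum_{b\succeq a}w_b$ and $B(I)=\sum_{a\in A(I)}B_a$. Since $\gamma_b=\prod_{a\preceq b}\beta_a$,
$$F_w(\gamma):=-\sum_{a\in A}w_a\ln\gamma_a=-\sum_{a\in A}B_a\ln\beta_a.\tag{3}$$
Thus $F_w$ tends to infinity at the boundary exactly when all $B_a>0$. We then call $w$ *barrier weights*. In that case the Hessian of $F_w$ in the coordinates $\beta$ is positive definite. The only stationary point is therefore the center $\beta_a=B_a/B(I(a))$, and it is nondegenerate.

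**Lemma 1.** *Let $w$ be barrier weights and $v\in\mathbb R^A$. For positive $\gamma$, set $V_a=\sum_{b\succeq a}v_b\gamma_b/\gamma_a$ and $V(I)=\sum_{a\in A(I)}\beta_aV_a$. Then $\gamma$ is stationary for $\langle v,\cdot\rangle-F_w$ on $\operatorname{int}(\Lambda)$ if and only if*
$$\gamma_a\,(V(I)-V_a)=B_a-\beta_aB(I)\qquad\text{for all }I\text{ and }a\in A(I).\tag{4}$$
*At such a point, $\beta_a\ge B_a/(B(I(a))+\|v\|_1)$.*

*Proof.* Stationarity can be tested in the coordinates $\beta$. As a function of the probabilities at $I$, the objective is $\sum_{a\in A(I)}(\gamma_I\beta_aV_a+B_a\ln\beta_a)$ plus a constant. It is stationary exactly when $\gamma_IV_a+B_a/\beta_a$ does not depend on $a$. Averaging with the probabilities $\beta_a$ shows that the common value must be $\gamma_IV(I)+B(I)$, which gives (4). The last assertion follows from $|V(I)-V_a|\le\|v\|_1$. ∎

We now define
$$\kappa_a=\min\Big\{\sum_{b\in P}w_b:\ P\text{ is a plan at }a\Big\},\qquad \mu_I=\min_{a\in A(I)}\kappa_a .$$
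These numbers are computed by the backward recursion $\kappa_a=w_a+\sum_{I\in M(a)}\mu_I$. Each $b\succeq a$ either belongs to $P$ or satisfies $b\succeq b'$ for exactly one exit $b'$. Consequently,
$$\kappa_a=B_a-\max_P\sum_{b\in X(P)}B_b .\tag{5}$$

Put $\kappa_\emptyset=\sum_{I\in M(\emptyset)}\mu_I$ and $E_I(x)=\sum_{a\in A(I)}\kappa_ax_a-\mu_Ix_I$. The recursion gives
$$\sum_IE_I(x)=\sum_aw_ax_a-\kappa_\emptyset x_\emptyset .$$
Taking $x\equiv1$, we define
$$\vartheta(w):=\sum_I\Big(\sum_{a\in A(I)}\kappa_a-\mu_I\Big)=\max_s\sum_{a\notin s}w_a ,\tag{6}$$
where $s$ ranges over the reduced pure strategies.

For a direction $h$ at $\gamma$, let $r=h/\gamma$. Quotients and powers of vectors are taken entrywise. Then $r_\emptyset=0$ and $r_I=\sum_{a\in A(I)}\beta_ar_a$, and
$$DF_w[h]=-\sum_IE_I(r),\quad D^2F_w[h,h]=\sum_IE_I(r^2),\quad D^3F_w[h,h,h]=-2\sum_IE_I(r^3).\tag{7}$$

**Lemma 2.** *For each $a\in A$ there is a sequence of positive plans $\gamma$ and directions $h$, with $h_a=\gamma_a$, along which $D^2F_w(\gamma)[h,h]\to\kappa_a$.*

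*Proof.* Let $P$ attain $\kappa_a$. Choose $\beta_a=\varepsilon$, and give each other action of $P$ behavioral probability $1-\varepsilon$. Set $h_b=\gamma_a$ for $b\in P$. Set $h_b=-\varepsilon\gamma_b/(1-\varepsilon)$ if $b\succeq a'$ for some $a'\in A(I(a))\setminus\{a\}$, and let all remaining entries vanish. This direction is parallel to $\Lambda$. As $\varepsilon\to0$, the vector $r$ tends to the indicator of $P$, so $\sum_bw_br_b^2\to\kappa_a$. ∎

**Lemma 3.** *For barrier weights $w$, the function $F_w$ is convex on $\operatorname{int}(\Lambda)$ if and only if $\kappa_a\ge0$ for all $a$. In that case it is strictly convex, and $DF_w(\gamma)[z-\gamma]\le\vartheta(w)$ for all $z\in\Lambda$.*

*Proof.* Necessity follows from Lemma 2. Suppose that $\kappa\ge0$. Jensen's inequality gives $r_I^2\le\sum_{a\in A(I)}\beta_ar_a^2$, so
$$E_I(r^2)\ge\sum_{a\in A(I)}\kappa_a(1-\beta_a)r_a^2\ge0.\tag{8}$$
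For $a\in D$ we have $\kappa_a=B_a>0$, and a direction vanishing on $D$ is zero. Hence the Hessian is positive definite.

Next let $x=z/\gamma$. By (6) and (7),
$$DF_w(\gamma)[z-\gamma]=\vartheta(w)-\sum_IE_I(x).\tag{9}$$
Each $E_I(x)=\sum_{a\in A(I)}(\kappa_a-\mu_I\beta_a)x_a$ is nonnegative, which proves the last claim. ∎

### 3.2 An Artificial Game and Its Limits

Fix barrier weights $w^i$ for every player, and let $\gamma^0$ be the profile of their centers. Fix also a positive profile $p$ of realization plans. For $t\in(0,1]$, put
$$y=(1-t)\gamma+tp,\qquad\lambda(t)=e^{1/t-1}-1 .$$
Given vectors $\alpha^i\in\mathbb R^{A^i}$, let $\mathscr C_\alpha$ consist of the pairs $(\gamma,t)$ for which each $\gamma^i$ is a stationary point on $\operatorname{int}(\Lambda^i)$ of
$$x\longmapsto\lambda(t)\,g^i(x,y^{-i})+(1-t)\langle\alpha^i,x\rangle-F_{w^i}(x).\tag{10}$$

This is the scheme of [4] with the weights left free. The tremble is linear in $t$, the barrier is exponentially small relative to the payoff, and $\alpha$ removes degeneracy. Up to the scalar functions of $t$, the main phase of HLOG is the case where $w$ is the centroid plan. After the tremble is subtracted, that of LOGB is the case where $w$ equals a given positive plan on $D$ and vanishes elsewhere.

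A convergent path exists whether or not the barriers are convex. The proof uses standard tools and is given in Appendix A.

**Theorem 1.** *For any barrier weights and almost every $\alpha$, the component of $\mathscr C_\alpha$ containing $(\gamma^0,1)$ is a smooth path that starts there and converges to a single point $(\gamma^*,0)$.*

The weights determine whether $\gamma^*$ must be an equilibrium. By a *limit* of a subset of $\mathscr C_\alpha$ we mean a profile $\gamma^*$ such that $(\gamma^*,0)$ lies in the closure of that subset.

**Theorem 2.** *Fix a game form, barrier weights and a positive profile $p$. The following statements are equivalent.*

1. *For every player and every action, $\kappa_a\ge0$.*
2. *Every $F_{w^i}$ is convex.*
3. *For all payoffs and all $\alpha$, every limit of $\mathscr C_\alpha$ is the realization plan profile of a normal-form perfect equilibrium.*

*If these statements fail, there are payoffs such that, for all sufficiently small $\alpha$, no limit of the component through $(\gamma^0,1)$ is a Nash equilibrium.*

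*Proof.* Lemma 3 shows that statements 1 and 2 are equivalent.

**Statement 1 implies statement 3.** We combine Lemma 3 with the error-bound argument of [4]. On $\prod_i\Lambda^i\times[0,1]$, define
$$R(\gamma,t)=\sum_i\Big(\max_{x\in\Lambda^i}g^i(x,y^{-i})-g^i(\gamma^i,y^{-i})\Big).$$
Stationarity and Lemma 3 give $\lambda(t)R(\gamma,t)\le\sum_i\vartheta(w^i)+\|\alpha\|_1$ on $\mathscr C_\alpha$.

Let $(\gamma^k,t_k)\in\mathscr C_\alpha$ converge to $(\gamma^*,0)$. The function $R$ is continuous and semialgebraic on a compact set, and its zero set $Z$ contains $(\gamma^*,0)$. The Łojasiewicz inequality [14, Corollary 2.6.7] provides $C,q>0$ with $\operatorname{dist}(\cdot,Z)\le CR^q$. Since $\lambda(t)^{-q}=o(t)$, there are points $(\tilde\gamma^k,\tilde t_k)\in Z$ within $o(t_k)$ of $(\gamma^k,t_k)$. In particular, $\tilde t_k>0$ for large $k$.

Choose a mixed profile $\tilde\sigma^k$ with realization plans $\tilde\gamma^k$. Every pure strategy in its support is a best response to the totally mixed profile $(1-\tilde t_k)\tilde\sigma^k+\tilde t_k\sigma(p)$. That profile is therefore $\tilde t_k$-perfect. Any subsequential limit is normal-form perfect and has realization plans $\gamma^*$.

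**The case where statement 1 fails.** Suppose that player $i$ has an action $a$ with $\kappa_a<0$. By (5), some plan $P$ at $a$, with exits $X$, satisfies
$$\sum_{b\in X}B_b>B_a.\tag{11}$$
Let $K\ge1$ be a large constant, and let $\|\alpha\|_1\le1/K$. Give all other players payoff zero. Player $i$ receives $K^{-2}$ if the terminal history contains $a$, and in addition loses $1$ if it contains an exit. Then
$$g^i(x,y^{-i})=K^{-2}\rho_ax_a-\sum_{b\in X}\rho_bx_b ,$$
where $\rho_b\le1$ is the probability of reaching $I(b)$ against $y^{-i}$ when player $i$ plays toward it.

By Lemma 1, the other players' behavioral probabilities are bounded away from zero on $\mathscr C_\alpha$. Hence $\rho_b\ge\rho>0$ for all $b$. Here $\rho$, and the constants implicit in $O(\cdot)$ below, depend only on the game form, the weights and $p$.

At a point of $\mathscr C_\alpha$, write
$$\xi=\lambda(t)\gamma_a,\qquad \ell=\lambda(t)\sum_{b\in X}\rho_b\gamma_b .$$
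We claim that $\xi\ne K$ if $K$ is large. Assume that $\xi=K$.

First apply (4) at $a$. The payoff contributes $(1-\beta_a)(\ell-K^{-2}\rho_a\xi)$ to the left side. The contribution of $\alpha$ has absolute value at most $(1-\beta_a)/K$. The right side is at most $(1-\beta_a)B_a$. Therefore
$$\ell\le B_a+2/K.\tag{12}$$
It follows that $e:=\sum_{b\in X}\gamma_b/\gamma_a\le\ell/(\rho K)=O(1/K)$. If $P$ visits $I$, the difference $\gamma_a-\gamma_I$ is the total weight under $\gamma$ of the exits between $a$ and $I$. Thus $\gamma_I\ge(1-e)\gamma_a$, and every exit has $\beta_b\le e/(1-e)=O(1/K)$.

Next apply (4) at an exit $b\in A(I)$. The payoff contributes $-\lambda(t)\rho_b$ to $V_b$ and a nonpositive amount to $V(I)$. Hence
$$\lambda(t)\rho_b\gamma_b+1/K\ge B_b-\beta_bB(I).$$
Summing over the exits gives $\ell\ge\sum_{b\in X}B_b-O(1/K)$. For large $K$ this contradicts (11) and (12), which proves the claim.

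Since $\xi=0$ at $t=1$, we have $\xi<K$ on the whole component through $(\gamma^0,1)$. Every limit of that component therefore has $\gamma_a=0$ and pays player $i$ zero. Playing toward $a$ and then following $P$ pays at least $\rho K^{-2}$, so the limit is not a Nash equilibrium. Such limits exist for almost every small $\alpha$ by Theorem 1, so statement 3 fails. ∎

By (3), a sequence-form barrier is also a barrier for the agents at the information sets, with weights $B$. In these terms, (5) and Theorem 2 say that each action must weigh at least as much as all the exits of any one plan that follows it.

## 4 Self-Concordant Barriers in Sequence Form

We now raise the threshold on $\kappa$ from zero to one. This gives exactly the self-concordant barriers of the form $F_w$, and allows us to optimize over them.

### 4.1 A Characterization of Self-Concordance

Negative weights prevent a term-by-term verification. The following inequality takes its place.

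**Lemma 4.** *Let $0\le x\le z$ and $m\ge0$. If $q\ge x^2$ and $q':=q+m(z^2-x^2)\ge z^2$, then*
$$m(z^3-x^3)\le q'^{3/2}-q^{3/2}.$$

*Proof.* The inequality $u\le q+m(u-x^2)$ holds at both ends of $[x^2,z^2]$, hence throughout that interval. Take square roots, multiply by $3m/2$ and integrate. ∎

**Theorem 3.** *For $w\in\mathbb R^A$, the function $F_w$ is a self-concordant barrier if and only if $\kappa_a\ge1$ for all $a$. Its least parameter is then $\vartheta(w)$.*

*Proof.* Necessity follows from (1) and Lemma 2. Suppose that $\kappa\ge1$. Backward induction in (5) gives $B>0$, so $F_w$ is a convex barrier by Lemma 3.

List the information sets as $I_1,I_2,\dots$, each after its predecessors. Fix a point and a direction, and let $q_k=\sum_{j\le k}E_{I_j}(r^2)$, with $q_0=0$. We prove by induction that $q_k\ge r_a^2$ for every action at $I_1,\dots,I_k$, and that
$$|E_{I_k}(r^3)|\le q_k^{3/2}-q_{k-1}^{3/2}.\tag{13}$$

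Write $I=I_k$. The induction hypothesis, or $r_\emptyset=0$, gives $q_{k-1}\ge r_I^2$. Since $r_I$ is an average of the $r_a$, some $b\in A(I)$ has $r_br_I\ge0$ and $|r_b|\ge|r_I|$. Starting from $q=q_{k-1}$, apply Lemma 4 successively to the following triples $(m,x,z)$, replacing $q$ by $q'$ each time:
$$(\mu_I,\ |r_I|,\ |r_b|),\qquad(\kappa_b-\mu_I,\ 0,\ |r_b|),\qquad(\kappa_a,\ 0,\ |r_a|)\quad\text{for }a\in A(I)\setminus\{b\}.$$
The hypothesis $q'\ge z^2$ holds whenever $m\ge1$. For the second triple it holds because of the first step.

The increments of $q$ sum to $E_I(r^2)$, and the terms $m(z^3-x^3)$ sum to at least $|E_I(r^3)|$. This completes the induction. Summing (13) and using (7) gives the third-derivative inequality.

For real $\tau$, the vector $r+\tau$ satisfies the same averaging relations as $r$, so (8) applies to it. Thus
$$0\le\sum_IE_I((r+\tau)^2)=D^2F_w[h,h]-2\tau DF_w[h]+\tau^2\vartheta(w).$$
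The discriminant is nonpositive, so $\vartheta(w)$ is a valid parameter.

Finally, let $s$ attain the maximum in (6). Let $\gamma$ tend to $s$ through positive plans, and take $h=\gamma-s$. Then $r_a=1$ for $a\notin s$, and $r_a\to0$ for $a\in s$. Both $-DF_w[h]$ and $D^2F_w[h,h]$ tend to $\vartheta(w)>0$, so no smaller parameter is valid. ∎

### 4.2 The Optimal Barrier

The equations $\kappa\equiv1$ have the unique solution $w^*_a=1-|M(a)|$. The corresponding barrier is
$$F^*(\gamma)=-\sum_{a\in A}\ln\gamma_a+\sum_I\ln\gamma_I.\tag{14}$$
Its value, gradient and Hessian-vector products take $O(|A|)$ operations.

We will use the following coordinates. A *selection* chooses one action $a_I$ at every information set. If $A'$ is the set of the $d$ remaining actions, then $(\gamma_a)_{a\in A'}$ are affine coordinates on $\Lambda$. Every entry of $\gamma$ is an affine function of them with integer coefficients. The change of coordinates between two selections therefore has determinant $\pm1$.

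**Theorem 4.** *The function $F^*$ is a self-concordant barrier with parameter $d$, and it is the only $F_w$ with this property. No self-concordant barrier on $\Lambda$, of any form, has a smaller parameter.*

*Proof.* If $\kappa\ge1$, the summand for $I$ in (6) is at least $|A(I)|-1$. Equality holds exactly when $\kappa_a=1$ throughout $A(I)$. Together with Theorem 3, this proves the first sentence.

For the second, we adapt the argument of [9, Proposition 2.3.6], which assumes a simple vertex. Let $F$ have parameter $\vartheta$. Fix a selection, and let $s$ be the pure strategy that follows it. Take $\beta_a=\varepsilon$ for all $a\in A'$. Let $h^a$ be the direction whose coordinate $a$ equals $\gamma_a$ and whose other coordinates in $A'$ vanish. Then $\gamma-s=\sum_{a\in A'}h^a$.

For $a\in A(I)\cap A'$, the negative entries of $h^a$ equal $-\varepsilon\gamma_I$. They lie on the plan at $a_I$ that follows the selection, where $\gamma$ is at least $\gamma_I/2$ for small $\varepsilon$. So $f(\tau)=F(\gamma+\tau h^a)$ is defined on $[0,2T]$, with $T=1/(5\varepsilon)$.

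By (1), $f''(\tau)\ge(1+\tau)^{-2}$. By (2), $f'(T)\le\vartheta/T$. Hence $-f'(0)\ge T/(1+T)-\vartheta/T$. Summing over $a\in A'$ yields
$$\vartheta\ge DF(\gamma)[s-\gamma]\ge d\Big(\frac{T}{1+T}-\frac{\vartheta}{T}\Big).$$
Letting $\varepsilon\to0$ gives $\vartheta\ge d$. ∎

The next theorem describes $F^*$ geometrically and in terms of the normal form. In view of [10], its first part gives a second proof that $F^*$ has parameter $d$. The coefficients $1-|M(a)|$ and the determinant in the second part parallel the Bethe entropy and log-determinant bounds for graphical models [15]. Second moments of the strategy $\sigma(\gamma)$ were studied for bandit estimation in [16].

**Theorem 5.** *Let $\gamma\in\operatorname{int}(\Lambda)$, and use the coordinates of any selection.*

1. *The polar set $\{v:\langle v,z-\gamma\rangle\le1\text{ for all }z\in\Lambda\}$ has volume $e^{F^*(\gamma)}/d!$. Thus $F^*$ is, up to an additive constant, the universal barrier of $\Lambda$.*
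2. *For a mixed strategy $\sigma$, let $\operatorname{Cov}(\sigma)$ be the covariance matrix of $(s_a)_{a\in A'}$ when $s$ is drawn from $\sigma$. Among mixed strategies with realization plan $\gamma$, the maximum of $\det\operatorname{Cov}(\sigma)$ is $e^{-F^*(\gamma)}$, and $\sigma(\gamma)$ attains it.*

*Proof.* **Part 1.** By backward induction, every linear function on $\Lambda$ equals a constant plus $-\sum_a\delta_az_a$, where $\min_{a\in A(I)}\delta_a=0$ for every $I$. This representation is unique. Indeed, $\delta_a$ is the difference between the maxima of the function on the faces $z_{I(a)}=1$ and $z_a=1$.

The conditions $\delta_{a_I}=0$ therefore divide the dual space into cones, one for each selection, with disjoint interiors. In each cone the polar set is the simplex $\{\delta\ge0:\sum_{a\in A'}\delta_a\gamma_a\le1\}$, of volume $1/(d!\prod_{a\in A'}\gamma_a)$. Summing over selections gives
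$$\frac1{d!}\prod_I\frac{\sum_{a\in A(I)}\gamma_a}{\prod_{a\in A(I)}\gamma_a}=\frac{e^{F^*(\gamma)}}{d!}.$$

**Part 2.** Replace the variables $s_a$, $a\in A'$, by $\zeta_a=s_a-\beta_as_{I(a)}$. This affine change is triangular with unit diagonal, so it preserves the determinant of the covariance.

For every $\sigma$ with realization plan $\gamma$, the diagonal block at $I$ has entries $\gamma_I(\beta_a\mathbf 1_{a=b}-\beta_a\beta_b)$. Its determinant is $\prod_{a\in A(I)}\gamma_a/\gamma_I$. By Fischer's inequality, the determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks. That product is $e^{-F^*(\gamma)}$.

Under $\sigma(\gamma)$, the variables at $I$ have mean zero conditional on the choices at all earlier information sets, in the order used for Theorem 3. Distinct blocks are therefore uncorrelated, and equality holds. ∎

For a player with one information set, $\ln\det\operatorname{Cov}(\sigma)=\sum_s\ln\sigma(s)$, which is Harsanyi's logarithmic term. Theorem 5 shows that its determinant form passes exactly from the reduced normal form to the sequence form.

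## 5 Barriers with a Prescribed Starting Point

The path of Theorem 1 starts at the center of the barrier. To start at a given $\gamma^0\in\operatorname{int}(\Lambda)$, we need a barrier centered there. Its cost is measured by
$$\vartheta^*(\gamma^0)=\max_s\sum_{a\in s}\Big(\frac1{\gamma^0_a}-\frac1{\gamma^0_{I(a)}}\Big).\tag{15}$$
This number equals $N_\emptyset$ in the backward recursion
$$N_a=\sum_{J\in M(a)}\Big(\Phi_J-\frac1{\gamma^0_a}\Big)\quad(a\in A\cup\{\emptyset\}),\qquad\Phi_I=\max_{a\in A(I)}\Big(\frac1{\gamma^0_a}+N_a\Big).$$

### 5.1 Optimal Weights

**Theorem 6.** *The weights*
$$w_a=\gamma^0_a\Big(\Phi_{I(a)}-\sum_{J\in M(a)}\Phi_J\Big)\tag{16}$$
*define a self-concordant barrier with center $\gamma^0$ and parameter $\vartheta^*(\gamma^0)$. No self-concordant barrier of the form $F_w$ with center $\gamma^0$ has a smaller parameter.*

*Proof.* Assume inductively that $\mu_J=1$ for all $J\in M(a)$. Then
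$$\kappa_a=w_a+|M(a)|=\gamma^0_a(\Phi_{I(a)}-N_a)\ge1,$$
with equality for an action attaining $\Phi_{I(a)}$. Hence $\kappa\ge1$ and every $\mu_I=1$, so Theorem 3 applies.

Backward induction also gives $B_a=\gamma^0_a\Phi_{I(a)}$, so the center is $\gamma^0$. The parameter is
$$\sum_aw_a-\kappa_\emptyset=\sum_{I\in M(\emptyset)}(\Phi_I-1)=N_\emptyset .$$

Conversely, let $F_w$ be any self-concordant barrier with center $\gamma^0$, and let $s$ be a pure strategy. The left side of (9) vanishes at $\gamma^0$. Since $\kappa_a\ge\mu_{I(a)}\ge1$,
$$\vartheta(w)=\sum_{a\in s}\Big(\frac{\kappa_a}{\gamma^0_a}-\frac{\mu_{I(a)}}{\gamma^0_{I(a)}}\Big)\ge\sum_{a\in s}\Big(\frac1{\gamma^0_a}-\frac1{\gamma^0_{I(a)}}\Big).$$
Maximizing over $s$ completes the proof. ∎

With the weights (16), Theorems 1 and 2 give, for almost every $\alpha$, a smooth path from any positive profile to a normal-form perfect equilibrium.

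### 5.2 A Lower Bound for Arbitrary Barriers

One might hope to do much better with a linear correction, as in [6], or with a barrier of another kind. The next theorem rules this out. Its proof moves away from the center and collects a contribution from each terminal action of a pure strategy, at the scale of that action's starting probability.

**Theorem 7.** *Every self-concordant barrier on $\Lambda$ with center $\gamma^0$ has parameter at least $\vartheta^*(\gamma^0)/24$.*

*Proof.* Let $F$ be such a barrier, with parameter $\vartheta$. Choose a pure strategy $s$ maximizing $\sum_{a\in s\cap D}1/\gamma^0_a$, and call the maximum $S$. For any pure strategy $s'$, the sum in (15) equals
$$\sum_{a\in s'}\frac{1-|M(a)|}{\gamma^0_a}-|M(\emptyset)|.$$
Hence $\vartheta^*(\gamma^0)\le S$.

Write $s\cap D=\{a_1,\dots,a_k\}$, ordered so that $\pi_j=\gamma^0_{a_j}$ is nondecreasing. For each $j$, choose a plan $P_j$ at some other action of $I(a_j)$. This plan contains a terminal action whose $\gamma^0$-probability is at most $1-\pi_j$. Replacing $a_j$ by $P_j$ cannot increase the sum defining $S$, so $\pi_j\le1/2$.

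For $z\in[0,1]^k$, let
$$s(z)=s+\sum_{j=1}^k(1-z_j)(\mathbf 1_{P_j}-\mathbf 1_{\{a_j\}}).$$
Each $P_j$ is disjoint from $s$. Thus $s(z)\in\Lambda$, and its entry at $a_j$ is $z_j$. For $0<\pi\le1/2$, define
$$\Psi(\pi,z)=\frac{F((1-\pi)\gamma^0+\pi s(z))-F(\gamma^0)}{\pi}.$$
This function is nonnegative because $\gamma^0$ is the center. It is nondecreasing in $\pi$ by convexity. By (2), $\Psi(1/2,z)\le2\vartheta\ln2$.

At $\pi=\pi_j$, the argument of $F$ has entry $\pi_j(1-\pi_j+z_j)$ at $a_j$. Inequality (1) gives
$$\frac{\partial^2}{\partial z_j^2}\,\pi_j\Psi(\pi_j,z)\ge\frac1{(1-\pi_j+z_j)^2}\ge\frac1{(1+z_j)^2}.$$
So $\pi_j\Psi(\pi_j,z)+\ln(1+z_j)$ is convex in $z_j$. Compare its value at $z_j=1/2$ with the mean of its values at $0$ and $1$. Whatever the other coordinates are, moving $z_j$ from $1/2$ to a suitable endpoint increases $\Psi(\pi_j,z)$ by at least
$$\frac{\ln(3/2)-\frac12\ln2}{\pi_j}=\frac{\ln(9/8)}{2\pi_j}.$$

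Start with $\pi=\pi_1$ and all $z_j=1/2$. For $j=1,\dots,k$, raise $\pi$ to $\pi_j$ and then make this move in $z_j$. Finally raise $\pi$ to $1/2$. Raising $\pi$ never decreases $\Psi$, so
$$2\vartheta\ln2\ge\tfrac12\ln(9/8)\,S .$$
The theorem follows because $4\ln2/\ln(9/8)<24$. ∎

## 6 Examples

**Example 1 (the three thresholds).** A player chooses Out or In. After In, she observes one of $k$ signals and makes a binary choice, so $d=k+1$. Give every terminal action weight $1$, and give In weight $u$. Then $B_{\rm In}=u+2k$ and $\kappa_{\rm In}=u+k$.

| Property of $F_w$ | Condition |
|---|---|
| It is a barrier | $u>-2k$ |
| It is convex, and the homotopy is correct for all payoffs | $u\ge-k$ |
| It is self-concordant (with least parameter $u+2k$) | $u\ge1-k$ |

The optimal weight $u=1-k$ gives parameter $k+1$. By (6), applied to the strategy Out, every self-concordant choice of nonnegative weights has parameter at least $2k$.

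**Example 2 (a path that ends at a non-equilibrium).** In Example 1, take four equally likely signals and give every agent Harsanyi's unweighted barrier, so that $B\equiv1$. Then $\kappa_{\rm In}=-3$. Out pays $0$. After each signal, one action pays $1$ and the other pays $-5$.

Let $\alpha=0$, let $x$ be the probability of In, and let $q$ be the behavioral probability of the worse action. Equations (4) force $q$ to be the same after every signal, and they read
$$\frac{3\lambda x}{2}=\frac{1-2q}{q(1-q)},\qquad\lambda(6q-1)=\frac{1-2x}{x(1-x)}.$$
Eliminating $\lambda$ gives
$$\frac{1-2x}{1-x}=\frac{2(6q-1)(1-2q)}{3q(1-q)}.$$
The right side is $0$ at $q=1/2$, is $1$ at $q=1/3$, and lies strictly between these values in between. The path from $x=q=1/2$ therefore has $q\to1/3$, $x\to0$ and $\lambda\to\infty$. It converges to Out, although the player can secure payoff $1$.

**Example 3 (the cost of a starting point).** Consider $k\ge2$ initial binary information sets. Let $\gamma^0$ be $(1/k,1-1/k)$ at the first and uniform at the others. The LOGB weights $\gamma^0_a$ must be multiplied by at least $k$ to be self-concordant, and the parameter is then at least $k^2/2$. The linear correction of [6] is constant here. The weights (16) have parameter $2k-2$.

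Next consider $k$ successive choices between stopping and continuing. At the centroid plan, which randomizes uniformly at every information set, (15) equals $2^k-1$. By Theorem 7, every self-concordant barrier centered there has exponentially large parameter. The barrier $F^*$, whose center is elsewhere, has parameter $k$.

## 7 Conclusion

A weighted logarithmic barrier on the sequence form is governed by the least weights of its continuation plans. The threshold zero characterizes both convexity and convergence to normal-form perfect equilibria for all payoffs. The threshold one characterizes self-concordance, and equality gives the universal barrier in closed form. A linear-time recursion gives the best weights for any positive starting plan. We have not determined the best constant in Theorem 7, nor have we studied how the weights affect the running time of predictor-corrector implementations.

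## Appendix A

This appendix proves Theorem 1. Project the gradients in (10) onto the direction spaces of the polytopes $\Lambda^i$. This gives $\sum_id_i$ smooth equations in $\sum_id_i+1$ variables. For $t<1$, their derivative with respect to $\alpha$ is surjective. By the parametric transversality theorem, zero is a regular value on $0<t<1$ for almost every $\alpha$.

At $t=1$, the only solution is $\gamma^0$, and it is nondegenerate by (3). For such $\alpha$, the set $\mathscr C_\alpha$ is therefore a smooth one-dimensional manifold whose only boundary point is $(\gamma^0,1)$. The component of that point is a half-open arc.

By Lemma 1, the solutions with $t\ge\tau$ form a compact set for each $\tau>0$. Hence $t\to0$ along the arc. The accumulation points of its open end form a nonempty connected subset of $\overline{\mathscr C_\alpha}\setminus\mathscr C_\alpha$.

The set $\mathscr C_\alpha$ is definable in the real field with exponentiation, which is o-minimal [17]. In an o-minimal structure, $\overline Y\setminus Y$ has smaller dimension than $Y$ for every nonempty definable set $Y$ [18, Chapter 4, Theorem 1.8]. Thus $\overline{\mathscr C_\alpha}\setminus\mathscr C_\alpha$ is finite, and the arc has a single limit. ∎

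## References

[1] B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior* 14 (1996), 220–246.

[2] R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory* 4 (1975), 25–55.

[3] B. von Stengel, A. van den Elzen, D. Talman. Computing normal form perfect equilibria for extensive two-person games. *Econometrica* 70 (2002), 693–715.

[4] Y. Hou, Y. Cao, C. Dang, Y. Wang. A sequence-form characterization and differentiable path-following method for computing normal-form perfect equilibria in extensive-form games. arXiv:2505.13827 (2025).

[5] J. C. Harsanyi. The tracing procedure: a Bayesian approach to defining a solution for $n$-person noncooperative games. *International Journal of Game Theory* 4 (1975), 61–94.

[6] Y. Hou. Two sequence-form interior-point differentiable path-following method to compute Nash equilibria. arXiv:2604.12558 (2026).

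[7] S. Hoda, A. Gilpin, J. Peña, T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research* 35 (2010), 494–512.

[8] C. Kroer, K. Waugh, F. Kılınç-Karzan, T. Sandholm. Faster algorithms for extensive-form game solving via improved smoothing functions. *Mathematical Programming* 179 (2020), 385–417.

[9] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[10] Y. T. Lee, M.-C. Yue. Universal barrier is $n$-self-concordant. *Mathematics of Operations Research* 46 (2021), 1129–1148.

[11] S. Bubeck, R. Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance. *Mathematics of Operations Research* 44 (2019), 264–276.

[12] O. Güler. Barrier functions in interior point methods. *Mathematics of Operations Research* 21 (1996), 860–885.

[13] Y. T. Lee, A. Sidford. Solving linear programs with $\sqrt{\text{rank}}$ linear system solves. arXiv:1910.08033 (2019).

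[14] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[15] M. J. Wainwright, M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning* 1 (2008), 1–305.

[16] G. Farina, R. Schmucker, T. Sandholm. Bandit linear optimization for sequential decision making and extensive-form games. *Proceedings of AAAI*, 2021.

[17] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* 9 (1996), 1051–1094.

[18] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
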